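# The Algebraic Complexity of Speed Scaling with a Solar Cell

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single processor with continuously variable speed $s$ draws power $s^\alpha$ from a battery, which a solar cell refills at a constant rate. Bansal, Chan and Pruhs showed that the least rate at which a set of jobs can meet its deadlines can be approximated by convex programming. Whether it can be computed by an exact combinatorial algorithm, as the minimum energy can, was left open. We prove three results for every integer $\alpha\ge2$.

First, on instances with $n$ jobs and polynomially bounded integers, the optimal rate can have degree $N=\alpha^{(n-2)/3}$ and Galois group $S_N$. It then cannot be computed by any finite number of arithmetic operations, radicals, and roots of polynomials of degree below $N$. Second, testing whether a rate suffices, and locating the times at which an optimal schedule empties the battery, are both at least as hard as the Square-Root Sum problem. Third, we determine all optimal rates. For odd $\alpha$ they are exactly the positive algebraic numbers. For even $\alpha$ they are exactly the positive algebraic numbers with no smaller real conjugate.

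## 1 Introduction

A processor uses less energy per unit of work when it runs slowly, so a scheduler with deadlines to meet must decide when speed is worth its cost. Yao, Demers and Shenker [14] solved this problem for a device with a fixed store of energy. Their greedy algorithm YDS repeatedly schedules the densest interval. It uses only arithmetic and comparisons, and all its speeds are rational.

Many sensors also collect energy while they run. Bansal, Chan and Pruhs [4] modeled such a device by a battery that is refilled at a constant rate, and asked for the least rate that allows all deadlines to be met. They found that an optimal schedule is made of YDS schedules, joined at times when the battery is empty. They did not find a combinatorial way to divide the work among these pieces, and they remarked that the problem appears much harder than energy minimization.

In this paper we prove that it is harder. In their own model, including the standard cases $\alpha=2$ and $\alpha=3$, YDS has no exact counterpart. This remains true for algorithms that may solve polynomial equations of any subexponential degree in one step.

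### 1.1 Related Results

The paper [4] gives a convex program for the minimum recharge rate and an optimality test based on the KKT conditions. It also shows that YDS is a 2-approximation, and is optimal when release times and deadlines are in the same order.

The closest later work is by Barcelo, Kling, Nugent and Pruhs [5], who take up the open question of a combinatorial algorithm. They give a polynomial-time one for a finite set of well-separated speeds, where the problem is a linear program. For the related concave generalized flow problem, Végh [13] gives a combinatorial algorithm that approximates the optimum to any accuracy. We know of no earlier hardness result for the recharge rate problem.

Galois theory was applied to geometric optimization by Bajaj [2]. In speed scaling, Bunde [7] used it to show that the minimum flow time under an energy budget is not computable by radicals. His instance has constant size, so it does not constrain algorithms that can solve polynomial equations. The stronger model of computation that we use follows Bannister et al. [3]. A precedent for realizing arbitrary algebraic numbers is the work of Bubelis [6] on Nash equilibria.

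The *Square-Root Sum* problem asks, for positive integers $n_1,\dots,n_q$ and $K$, whether $\sum_i\sqrt{n_i}\ge K$. Its complexity was raised by Garey, Graham and Johnson [9]. It lies in the counting hierarchy [1], and to our knowledge it is not known to be in NP.

### 1.2 Our Results

All results are for one processor, continuous speeds, and a fixed integer $\alpha\ge2$.

In Section 3 we construct, for each $k\ge3$, an instance with $3k+2$ jobs whose optimal rate has degree $N=\alpha^k$ and Galois group $S_N$ (Theorem 1). Its integers are polynomial in $k$, and at most two job windows overlap at a time. It follows that neither the rate nor an optimal schedule can be computed from arithmetic, radicals, and roots of polynomials of degree below $N$ (Theorem 2). This needs no complexity assumption. The idea is to choose the data so that the optimality conditions describe a schedule over the reals, but reduce to repeated powering modulo a small integer.

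Theorem 2 does not cover an algorithm that only tests a given rate, or only reports where the YDS pieces begin and end. In Section 4 we show that both tasks are Square-Root Sum hard (Theorem 3). We also show that an approximation of the optimal rate may need exponentially many bits to settle whether a given integer rate suffices (Observation 1).

In Section 5 we determine which numbers are optimal rates (Theorem 4). For odd $\alpha$, and so under the cube-root rule, every positive algebraic number occurs. For even $\alpha$, such a number occurs exactly when it is the smallest real root of its minimal polynomial.

These results concern exact solutions, and are consistent with the approximation in [4] and the discrete-speed algorithm in [5]. We do not treat nonintegral $\alpha$, and we do not claim NP-hardness.

### 1.3 Formal Problem Statement

An instance $I$ is a nonempty finite set of jobs. Job $i$ has an integer size $w_i>0$ and a window $[r_i,d_i]$ with integers $0\le r_i<d_i$. A schedule chooses a job and a speed $s(t)\ge0$ at each time, and may preempt. The battery starts empty and has unlimited capacity. A schedule is *feasible at rate $R$* if it completes each job within its window and
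$$\int_0^t s(x)^\alpha\,dx\le Rt\qquad\text{for all }t\ge0 .$$
We write $R^*=R^*(I)$ for the least rate at which some schedule is feasible.

Multiplying all release times, deadlines and sizes by the same positive number does not change $R^*$. We may therefore build instances from rational data and then clear denominators. Hidden constants may depend on $\alpha$.

## 2 Preliminaries

We recall the convex program of [4] and then describe the instances that we use. For standard facts on number fields and $p$-adic fields see [10].

**The convex program.** Let $w_{i,t}\ge0$ be the work done on job $i$ during $[t-1,t]$, for $r_i<t\le d_i$, and let $s_t=\sum_iw_{i,t}$. By [4, Lemma 1], $R^*$ is the minimum of $R$ subject to
$$\sum_t w_{i,t}=w_i\ \text{ for all } i,\qquad \sum_{t\le j}s_t^\alpha\le jR\ \text{ for } j=1,\dots,\max_i d_i .$$
The nonlinear constraints hold strictly for large $R$, so KKT multipliers exist.

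**Layouts.** A *layout* divides $[0,T]$ into consecutive *phases*. A phase consists of one or more intervals called *slots*, followed by an interval called its *burst*. There are two kinds of jobs.

- Each burst is cut into two intervals, and each of these is the window of a *burst job*. The *density* of such a job is its size divided by the length of its window.
- The slots are matched in pairs, with the two slots of a pair in different phases. Each pair carries one job, called a *link*. Its window runs from the start of its first slot to the end of its second.

A *plan* assigns a number $b_y>0$ to each phase $y$ and a number $a_j>0$ to each link $j$. It runs link $j$ at speed $a_jb_y$ in its slot in phase $y$, and it runs each burst job at its density. The *deficit* of a period of time at rate $R$ is the energy used in it minus $R$ times its length. The plan is *admissible at rate $R$* if the following hold.

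1. Each link receives exactly its size in work.
2. The $b_y$ are nondecreasing in time, and $a_i\ge a_j$ whenever a slot of link $i$ lies in the window of link $j$.
3. The power is below $R$ in all slots and above $R$ in all bursts.
4. Every phase except possibly the last has deficit zero.

The next lemma is a form of the KKT argument in [4].

**Lemma 1.** *Suppose a plan is admissible at rate $R$ and its last phase has deficit $\Delta$. If $\Delta=0$ then $R^*=R$. If $\Delta<0$ then $R^*\le R$. If $\Delta>0$ then $R^*>R$.*

*Proof.* Within a phase, the charge rises during the slots and then falls during the burst. So if $\Delta\le0$, the plan is feasible at rate $R$.

For the lower bound, let $s(t)$ be the speed of the plan and let $b(t)=b_y$ during phase $y$. For a burst job $j$ in phase $y$, let $a_j$ be its density divided by $b_y$. We claim that $s(t)/b(t)\ge a_j$ throughout the window of any job $j$, with equality while $j$ runs. This is clear for burst jobs. For a link $j$, it holds in slots by Condition 2. It holds in bursts because $a_jb(t)$ is at most the speed of $j$ in its second slot, which is below $s(t)$ by Condition 3.

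Let $\tilde s$ be the speed of any schedule that is feasible at some rate $\tilde R$. With integrals over $[0,T]$, the claim gives
$$\int (s/b)^{\alpha-1}\tilde s\ \ge\ \sum_j a_j^{\alpha-1}w_j\ =\ \int (s/b)^{\alpha-1}s .$$
The function $p=b^{1-\alpha}$ is positive and nonincreasing, so it is a nonnegative combination of indicators of intervals $[0,t]$. By feasibility and then convexity,
$$\tilde R\int p\ \ge\ \int p\,\tilde s^\alpha\ \ge\ \int p\, s^\alpha+\alpha\int(s/b)^{\alpha-1}(\tilde s-s)\ \ge\ \int p\,s^\alpha\ =\ R\int p+p(T)\Delta .$$
Thus $\tilde R\ge R+p(T)\Delta/\int p$, which gives the remaining assertions. □

## 3 Computing the Optimal Rate

In this section we show that the optimal rate can have a symmetric Galois group of exponential degree.

A *chain* of length $k$ is a layout with phases $0,\dots,k$ and links $1,\dots,k$, as follows. The first slot of link $j$ has length $1$ and is the last slot of phase $j-1$. Its second slot has length $1/\mu$ and is the first slot of phase $j$. Every link has size $u/\mu$. The two jobs of each burst have densities $2$ and $3$, and the middle phases $1,\dots,k-1$ are identical.

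A chain has $3k+2$ jobs. The windows of its links have disjoint interiors, so at most two windows overlap at a time.

If link $j$ runs at speed $x_j$ in its first slot, it needs speed $u-\mu x_j$ in its second. Compared with $x_j=0$, this saves energy $h(x_j)$ in the second slot, where
$$h(x)=\frac{u^\alpha-(u-\mu x)^\alpha}{\mu}=\sum_{i=1}^{\alpha}\binom{\alpha}{i}u^{\alpha-i}(-\mu)^{i-1}x^i .$$
Let $L_0,L_1,L_2$ be the lengths of the first phase, a middle phase and the last phase. Let $C_0,C_1,C_2$ be the energies that these phases use when all $x_j$ are zero. Then all deficits vanish exactly when
$$x_1^\alpha=L_0R-C_0, \tag{1}$$
$$x_{j+1}^\alpha-h(x_j)=L_1R-C_1\qquad(1\le j<k), \tag{2}$$
$$-h(x_k)=L_2R-C_2. \tag{3}$$

The vector $z=(\mu,u,L_0,C_0,L_1,C_1,L_2,C_2)$ fixes the length $f$ and the energy $c$ of each burst. The lengths $g,g'$ of its two windows are then given by $g+g'=f$ and $2^\alpha g+3^\alpha g'=c$. Call $z$ *valid* if $\mu$, $u$ and these six lengths are positive. The valid vectors form an open set, and each determines a chain of every length.

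**Lemma 2.** *Let $z$ be valid, and let $(x,R)$ solve (1)–(3) with $0<x_j\le u-\mu x_j$ and $(u-\mu x_j)^\alpha<R<2^\alpha$ for all $j$. Then $R^*=R$.*

*Proof.* Set $b_0=1$, $b_j=b_{j-1}(u-\mu x_j)/x_j$ and $a_j=x_j/b_{j-1}$. No link has a slot in the window of another link, so this plan is admissible. Apply Lemma 1 with $\Delta=0$. □

We first show that such a solution exists on an open set of parameters that does not shrink as $k$ grows.

**Lemma 3.** *There is a nonempty bounded open set $U$ of valid vectors such that, for all $z\in U$ and all $k$, equations (1)–(3) have a solution as in Lemma 2.*

*Proof.* Start from $\mu=1$, $u=3/4$, $R=1$ and $x_j=1/4$ for all $j$. The slots have negative deficit. Give the two windows of each burst the same length, chosen so that the phase has deficit zero. This defines a valid vector $z^\circ$.

Since $h'(1/4)>0$, near this point (2) and (3) can be written as
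$$x_j=G(x_{j+1},R,z),\qquad x_k=H(R,z)$$
with $G$ and $H$ smooth. At the starting point, $G=H=1/4$ and $\partial G/\partial x=2^{1-\alpha}\in(0,1)$, and both functions have negative derivative in $R$.

Choose a small closed interval $J$ centered at $1/4$, and then a small $\rho>0$, so that the following hold for $z=z^\circ$.

(a) For all $x\in J$ and $|R-1|\le\rho$, the values $G$ and $H$ lie in the interior of $J$, we have $\partial G/\partial x>0$, and the inequalities of Lemma 2 hold strictly.

(b) For $R=1+\rho$, we have $G(1/4,R,z)<1/4$, $H(R,z)<1/4$ and $L_0R-C_0>4^{-\alpha}$.

(c) For $R=1-\rho$, the three inequalities in (b) are reversed.

These are strict inequalities on compact sets, and they do not involve $k$. So they hold for all $z$ in a neighborhood $U$ of $z^\circ$.

Fix $z\in U$. By (a), equations (3) and (2) define $x_k,\dots,x_1\in J$ as continuous functions of $R\in[1-\rho,1+\rho]$. At $R=1+\rho$, induction with (b) gives $x_j<1/4$ for all $j$, so $x_1^\alpha<L_0R-C_0$. At $R=1-\rho$ the opposite holds. Some intermediate $R$ therefore satisfies (1). □

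Since $U$ is open, we are free to prescribe the residues of $z$ modulo an integer $M$. Let $\mathbb Z_{(M)}$ be the ring of rationals with denominator coprime to $M$.

**Lemma 4.** *Let $M>1$ be coprime to $\alpha$, let $a,b$ be integers, and let $N=\alpha^k$. There is a rational $z\in U$, with numerators and denominators $O(M)$, such that the optimal rate of its chain of length $k$ is a root of a monic polynomial $\chi\in\mathbb Z_{(M)}[X]$ of degree $N$ with*
$$\chi\equiv X^N-aX-b \pmod M .$$

*Proof.* Let $e=\alpha+\alpha^2+\dots+\alpha^{k-1}$. Modulo $M$ we require
$$\mu\equiv L_1\equiv C_1\equiv C_2\equiv0,\quad u\equiv1,\quad L_2\equiv-\alpha,\quad L_0\equiv a\alpha^{-e},\quad C_0\equiv-b\alpha^{-e}.$$
The set $U$ contains a cube of side $1/c$ for some integer constant $c$. Put $D=cM+1$. The fractions $n/D$ with $n$ in a given residue class are congruent to that class, and they are spaced less than $1/c$ apart. Hence a suitable $z$ exists.

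Let $\mathcal A$ be the quotient of $\mathbb Z_{(M)}[x_1,\dots,x_k,R]$ by equations (1)–(3). We show that $\mathcal A$ is a free module of rank $N$.

Since $L_2$ is a unit, (3) eliminates $R$. In the remaining $k$ equations, the terms of degree $\alpha$ are linear combinations of $x_1^\alpha,\dots,x_k^\alpha$. The leading coefficient of $h$ is $(-\mu)^{\alpha-1}\equiv0$, so the matrix of these combinations is congruent to the identity. It is therefore invertible over $\mathbb Z_{(M)}$, and the equations are equivalent to
$$x_j^\alpha=g_j(x_1,\dots,x_k),\qquad \deg g_j<\alpha,\qquad j=1,\dots,k .$$
By repeated substitution, the $N$ monomials with all exponents below $\alpha$ span $\mathcal A$. The leading monomials $x_j^\alpha$ are pairwise coprime, so these equations form a Gröbner basis over $\mathbb Q$ [8]. Hence the $N$ monomials are also linearly independent.

Let $\chi$ be the characteristic polynomial of multiplication by $R$ on $\mathcal A$. By the Cayley–Hamilton theorem, $\chi(R)=0$ in $\mathcal A$. Lemmas 2 and 3 then give $\chi(R^*)=0$.

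Modulo $M$ we have $h(x)\equiv\alpha x$. So (3) becomes $x_k=R$, and (2) becomes $x_j=x_{j+1}^\alpha/\alpha$. These give $x_1^\alpha=\alpha^{-e}R^N$, and (1) becomes $R^N=aR+b$. Thus
$$\mathcal A/M\mathcal A\ \cong\ (\mathbb Z/M)[R]/(R^N-aR-b).$$
On this ring, multiplication by $R$ has characteristic polynomial $X^N-aX-b$. This is the reduction of $\chi$. □

We now control the Galois group at three primes, as in van der Waerden's classical construction [12].

**Theorem 1.** *Let $\alpha\ge2$ be an integer. For every $k\ge3$ there is an instance with $3k+2$ jobs and integers bounded by $k^{O(1)}$ such that the minimal polynomial of $R^*$ has degree $N=\alpha^k$ and Galois group $S_N$.*

*Proof.* Only $O(k)$ primes divide $N(N-1)$. So there are distinct primes $p_1,p_2,p_3\le k^{O(1)}$ that do not. Apply Lemma 4 with $M=(p_1p_2p_3)^2$, choosing $a$ and $b$ by the Chinese remainder theorem so that
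$$\begin{aligned}
\chi&\equiv X^N-p_1 &&\pmod{p_1^2},\\
\chi&\equiv X^N-p_2X &&\pmod{p_2^2},\\
\chi&\equiv X^N-NX+(N-1)-p_3 &&\pmod{p_3^2}.
\end{aligned}$$
The chain has a constant number of distinct lengths and sizes, each with numerator and denominator $M^{O(1)}$. Clearing denominators gives integers bounded by $k^{O(1)}$.

At $p_1$, Eisenstein's criterion shows that $\chi$ is irreducible. So $\chi$ is the minimal polynomial of $R^*$, and its Galois group $\Gamma$ is transitive.

At $p_2$, the Newton polygon of $\chi$ has one segment of length $1$ and another from $(1,1)$ to $(N,0)$. Over $\mathbb Q_{p_2}$, then, $\chi$ is a linear factor times an irreducible factor of degree $N-1$. A subgroup of $\Gamma$ thus fixes one root and is transitive on the others. Hence $\Gamma$ is 2-transitive.

Modulo $p_3$, a multiple root of $\chi$ satisfies $X^{N-1}=1$, and hence $(N-1)(1-X)=0$. So $1$ is the only multiple root. It is exactly double, because $p_3\nmid N(N-1)$. By Hensel's lemma, $\chi=\chi_1\chi_2$ over the $p_3$-adic integers, where $\chi_1\equiv(X-1)^2$ is a monic quadratic, $\chi_2$ has separable reduction, and $\chi_2(1)$ is a unit. Since $\chi(1)\equiv-p_3\pmod{p_3^2}$, the polynomial $\chi_1(X+1)$ is Eisenstein. The inertia group therefore exchanges the roots of $\chi_1$ and fixes those of $\chi_2$. So $\Gamma$ contains a transposition.

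A 2-transitive group with one transposition contains them all, so $\Gamma=S_N$. □

A *root algorithm of degree $d$* starts from its input and rational constants, and computes with exact real numbers. It may add, subtract, multiply, divide, compare, round, and take radicals of any order. It may also take any real root of a nonzero polynomial of degree at most $d$ whose coefficients it has computed. It must halt, but there is no bound on its running time. It outputs a schedule as a finite list of intervals with constant speeds. YDS is a root algorithm of degree 1.

**Theorem 2.** *Let $\alpha\ge2$ be an integer and let $n=3k+2$ with $k\ge3$. A root algorithm that outputs $R^*$, or an optimal schedule, on all instances with $n$ jobs has degree at least $\alpha^{(n-2)/3}$. This already holds for instances with integers bounded by $n^{O(1)}$.*

*Proof.* The rate of a schedule is the largest ratio of energy used to elapsed time at one of its breakpoints. So it suffices to consider algorithms that output $R^*$.

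Run an algorithm of degree less than $N$ on the instance of Theorem 1. All computed numbers lie in the top field of a finite tower over $\mathbb Q$. Each step $K'/K$ of the tower is the splitting field of a binomial or of a polynomial of degree less than $N$. Its Galois group is therefore solvable or has order at most $(N-1)!$.

Suppose the Galois group of $\chi$ over $K$ is $A_N$ or $S_N$. Its group over $K'$ is a normal subgroup, and the quotient is also a quotient of $\mathrm{Gal}(K'/K)$. Since $N\ge5$, this subgroup contains $A_N$ or is trivial. If it were trivial, $\mathrm{Gal}(K'/K)$ would be unsolvable and would have order at least $N!/2>(N-1)!$, a contradiction.

By induction $\chi$ is irreducible over the top field, so that field does not contain $R^*$. □

## 4 Recognizing a Sufficient Rate

We now turn to questions with a yes or no answer. This section and the next use a second kind of layout.

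A *star* has phases $1,\dots,q$, called *leaves*, followed by one phase called the *hub*. Every link has its first slot in a leaf and its second in the hub. A link with positive parameters $(\omega,\theta,v)$ has slots of lengths $\omega$ and $\omega\theta$, and size $\omega v$. Given a *multiplier* $m_i$ for leaf $i$, we run each link of that leaf at speed
$$s=\frac{v}{1+\theta m_i}$$
in the leaf, and at the *hub speed* $m_is$ in the hub.

Suppose that $m_1\ge\dots\ge m_q\ge1$, and that links of earlier leaves have smaller hub speeds. Place the first slots in order of increasing hub speed, and the second slots in the reverse order. Take $b_i=1/m_i$ in leaf $i$ and $b=1$ in the hub, and let $a_j$ be the hub speed of link $j$. This plan satisfies Conditions 1 and 2 of admissibility.

**Lemma 5.** *Given a positive nonsquare integer $n$ and two nonempty open intervals of positive numbers with rational endpoints, one can compute in polynomial time a multiplier $m\in\mathbb Q(\sqrt n)$ and two links with rational parameters, with the following properties. The multiplier lies in the first interval and both hub speeds lie in the second. Together the links use rational energy in their leaf, and energy $y-\sqrt n$ in the hub, where $y$ is rational.*

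*Proof.* Let a bar denote conjugation in $\mathbb Q(\sqrt n)$. Write $\bar m=-\kappa m$ and $x=\theta m$. For rational $\theta$ and $v$,
$$s^\alpha-\bar s^\alpha=v^\alpha A,\qquad \theta\big((ms)^\alpha-(\bar m\bar s)^\alpha\big)=m^{\alpha-1}v^\alpha B,$$
where
$$A=(1+x)^{-\alpha}-(1-\kappa x)^{-\alpha},\qquad B=x\big((1+x)^{-\alpha}-(x-1/\kappa)^{-\alpha}\big).$$

First take $\kappa=\kappa_0=1+1/\alpha$, so that $1<\kappa^\alpha<3$. For small $x>0$ we have $A<0$, and for large $x$ we have $A>0$. Moreover
$$\lim_{x\to0}\frac{B}{|A|}=\frac{1-(-\kappa)^\alpha}{\alpha(1+\kappa)}<1,\qquad \lim_{x\to\infty}\frac{B}{|A|}=-\frac{\alpha(1+1/\kappa)}{1-(-\kappa)^{-\alpha}}<-1 .$$
So there are constants $x_1,x_2>0$ at which the values of $A$ and $B$ satisfy
$$A_1<0<A_2,\qquad B_1/|A_1|+B_2/|A_2|<0. \tag{4}$$
These inequalities persist on a fixed neighborhood of $(x_1,x_2,\kappa_0)$.

Now let $m=t(\sqrt n-r)$ with $r,t$ rational, so that $\kappa=(\sqrt n+r)/(\sqrt n-r)$. Choose $r$ to make $\kappa$ close to $\kappa_0$, and $t$ to put $m$ in its interval. For $\nu=1,2$, choose a rational $\theta_\nu$ with $\theta_\nu m$ close to $x_\nu$, and a rational $v_\nu$ that puts the hub speed in its interval. Polynomially many bits of $\sqrt n$ suffice for these choices, and (4) holds for the resulting values.

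Each $A_\nu$ is a rational multiple of $\sqrt n$, so $\omega_\nu=\sqrt n/(v_\nu^\alpha|A_\nu|)$ is a positive rational. With these weights, the leaf energy $E$ and the hub energy $Y$ satisfy
$$E-\bar E=0,\qquad Y-\bar Y=m^{\alpha-1}\sqrt n\,\big(B_1/|A_1|+B_2/|A_2|\big)<0 .$$
So $E$ is rational, and the coefficient of $\sqrt n$ in $Y$ is negative. Scale both weights to make this coefficient $-1$. □

**Theorem 3.** *For every integer $\alpha\ge2$, Square-Root Sum reduces in polynomial time to each of the following problems.*

*(a) Decide whether $R^*\le1$.*

*(b) Decide whether the battery is empty at time $1$ in an optimal schedule, given that all optimal schedules agree on this.*

*Proof.* Absorb the perfect squares among the $n_i$ into $K$. If no other terms remain, the answer is immediate. So assume that none of $n_1,\dots,n_q$ is a square.

Build leaf $i$ by Lemma 5 for $n_i$, with multiplier in $(q+1-i,\,q+2-i)$ and hub speeds in $((i-1)/q,\,i/q)$. At rate $1$, the slots of each leaf have a negative rational deficit. A burst with densities $2$ and $3$ and windows of equal length can have any positive rational deficit. We use such a burst to bring the deficit of each leaf to zero.

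The slots of the hub have deficit $D-\sum_i\sqrt{n_i}<0$ for a known rational $D$. If $K\le D$, the answer is yes. Otherwise give the hub a burst of deficit $K-D$, and call the resulting instance $I$. The plan is admissible at rate $1$, with $\Delta=K-\sum_i\sqrt{n_i}$. By Lemma 1, $R^*(I)\le1$ exactly when $\sum_i\sqrt{n_i}\ge K$. This proves (a).

For (b), clear the denominators of $I$, delay all its jobs by one time unit, and add a job of size $1$ with window $[0,1]$. Call this instance $I'$. The new job needs energy at least $1$. So if $R^*(I)\le1$, then $R^*(I')=1$ and every optimal schedule has an empty battery at time $1$.

Suppose instead that $R^*(I)=R>1$, and let $T$ be the last deadline of $I$. Run the new job at speed $1$ and then follow an optimal schedule for $I$. This shows that
$$R^*(I')\le\frac{1+RT}{1+T}<R .$$
An optimal schedule for $I'$ with an empty battery at time $1$ would then make $I$ feasible at a rate below $R$. So there is no such schedule. □

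One might hope to decide (a) by approximating $R^*$ to polynomially many bits. The next example rules out this way of testing a rate. It uses repeated powering, as does Khachiyan's example for semidefinite programs (see [11]).

**Observation 1.** *For every $k$ there is an instance with $3k+2$ jobs and integers $O(k)$ such that $2<R^*\le2+2^{-\alpha^k}$.*

*Proof.* Take a chain with $\mu=u=1$. Give both windows of a burst the same length $g$, where $g(2^\alpha+3^\alpha-4)$ equals $2$, $3$ and $3/2$ in the first, middle and last phases respectively. Then $C_0=2L_0$, $C_1=2L_1$ and $C_2=2L_2+1/2$. With $R=2+\rho$, equations (1)–(3) read
$$x_1^\alpha=L_0\rho,\qquad x_{j+1}^\alpha=h(x_j)+L_1\rho,\qquad h(x_k)+L_2\rho=1/2 .$$
Here $h(x)=1-(1-x)^\alpha\ge x$ on $[0,1]$. Redefine $h(x)=1$ for $x>1$. The first two equations then define each $x_j\ge0$ as a continuous function of $\rho\ge0$. The left side of the third is zero at $\rho=0$ and is unbounded, so the third equation holds for some $\rho>0$.

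For this $\rho$ we have $x_k\le1/2$, and by backward induction $0<x_j\le x_{j+1}^\alpha$. In particular the redefined values of $h$ are not used. Since $L_0\ge1$, we get $\rho\le x_1^\alpha\le2^{-\alpha^k}$. Lemma 2 gives $R^*=2+\rho$. □

## 5 The Set of Optimal Rates

Call a real number *eligible* if it is positive and algebraic and, when $\alpha$ is even, it is the smallest real root of its minimal polynomial. We show that the optimal rates are exactly the eligible numbers.

**Lemma 6.** *For every instance, $R^*$ is eligible.*

*Proof.* Clearly $R^*>0$. The convex program is defined over $\mathbb Q$, so $R^*$ is algebraic by the Tarski–Seidenberg theorem.

Let $\alpha$ be even. Fix an optimal array $(w^*_{i,t})$, and let $\beta_j\ge0$ be KKT multipliers of the energy constraints. Then $\sum_jj\beta_j=1$, and constraint $j$ is tight whenever $\beta_j>0$. Let $T$ be the largest such $j$. Since $\alpha$ is even, the function
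$$\Phi(s)=\sum_j\beta_j\sum_{t\le j}s_t^\alpha$$
is strictly convex in $s=(s_1,\dots,s_T)$ on all of $\mathbb R^T$.

Consider the real arrays, with negative entries allowed, that have the correct total for each job and vanish wherever $w^*$ does. Their speed vectors $(s_1,\dots,s_T)$ form an affine space $P$ defined over $\mathbb Q$. By the KKT conditions, the speed vector $s^*$ of $w^*$ is a stationary point of $\Phi$ on $P$. So it is the unique minimizer, and $\Phi(s^*)=R^*$.

Let $V$ be the set of real pairs $(s,R)$ such that $s\in P$ and $\sum_{t\le j}s_t^\alpha=jR$ whenever $\beta_j>0$. This set is defined by equations over $\mathbb Q$, and $R=\Phi(s)$ on it. Hence $(s^*,R^*)$ is the unique point of $V$ with least $R$. By Tarski–Seidenberg its coordinates are algebraic.

Let $K=\mathbb Q(R^*)$ and $F=K(s^*)$. Every real embedding of $F$ maps $(s^*,R^*)$ into $V$. So the identity is the only real embedding of $F$ that fixes $K$. The nonreal embeddings that fix $K$ come in conjugate pairs, so $[F:K]$ is odd.

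Every real embedding $\sigma$ of $K$ therefore has an odd number of extensions to $F$. Complex conjugation permutes them, so one of them is real. It maps $(s^*,R^*)$ into $V$, and thus $\sigma(R^*)\ge R^*$. □

For the converse we fix an eligible $\xi$ and build a star whose speeds lie in a number field. A burst can cancel the rational part of a deficit, so the task is to make the irrational parts cancel with positive weights.

A set of vectors *positively spans* a finite-dimensional real space if every vector is a nonnegative combination of its members. Equivalently, no nonzero linear functional is nonnegative on the set. Such a set has a finite subset with the same property. A finite positively spanning set remains one under small perturbations, and it satisfies a linear relation in which all coefficients are positive.

**The field.** If $\alpha$ is even, or if $\mathbb Q(\xi)$ has only one real embedding, let $F=\mathbb Q(\xi)$. Otherwise choose a positive $\gamma\in\mathbb Q(\xi)$ that is negative under every other real embedding, and let $F=\mathbb Q(\xi,\sqrt\gamma)$.

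Let $\Sigma_{\mathbb R}$ be the set of real embeddings of $F$ other than the identity. Let $\Sigma_{\mathbb C}$ contain one embedding from each nonreal conjugate pair. Put $W=\mathbb R^{\Sigma_{\mathbb R}}\times\mathbb C^{\Sigma_{\mathbb C}}$, and for $x\in F$ put
$$[x]=(\sigma x-x)_\sigma\in W .$$
The map $x\mapsto(x,(\sigma x)_\sigma)$ identifies $F\otimes\mathbb R$ with $\mathbb R\times W$. In particular $F$ is dense in $\mathbb R\times W$, and $[\,\cdot\,]$ identifies $(F/\mathbb Q)\otimes\mathbb R$ with $W$.

Let $\eta=[\xi]$. For even $\alpha$, we have $\eta_\sigma>0$ for all $\sigma\in\Sigma_{\mathbb R}$. For odd $\alpha$, the set $\Sigma_{\mathbb R}$ has at most one member $\sigma$, and then $\eta_\sigma=0$.

**The vectors.** Give the hub index $0$. At rate $\xi$, and per unit of $\omega$, a link of leaf $i$ has deficit $s^\alpha-\xi$ in the leaf and $\theta((m_is)^\alpha-\xi)$ in the hub. Applying $[\,\cdot\,]$ to these two numbers, in positions $i$ and $0$, gives its *link vector* in $W^{q+1}$. The *burst vector* of phase $i$ is $-\eta$ in position $i$ and zero elsewhere.

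For now we treat $m_i$ and its images $m_{i\sigma}=\sigma m_i$ as independent variables, and we allow real $\theta$ and $v$. Once $q$ is chosen, fix
$$m_1>\dots>m_q>1,\qquad 0<u_1<\dots<u_q<\xi^{1/\alpha}.$$
For a link of leaf $i$ take $v=u_i(\theta+1/m_i)$, which makes its hub speed $u_i$. Its vector then has coordinates
$$y_{i\sigma}=\frac{v^\alpha}{(1+\theta m_{i\sigma})^\alpha}-\Big(\frac{u_i}{m_i}\Big)^\alpha-\eta_\sigma,\qquad y_{0\sigma}=\theta\Big(\frac{v^\alpha m_{i\sigma}^\alpha}{(1+\theta m_{i\sigma})^\alpha}-u_i^\alpha-\eta_\sigma\Big). \tag{5}$$
We handle the real embeddings first.

**Lemma 7.** *One can choose $q\ge2$, real numbers $m_{i\sigma}$ for $\sigma\in\Sigma_{\mathbb R}$, and finitely many links so that the link and burst vectors, restricted to $\Sigma_{\mathbb R}$, positively span $(\mathbb R^{\Sigma_{\mathbb R}})^{q+1}$.*

*Proof.* If $\Sigma_{\mathbb R}$ is empty, take $q=2$. Otherwise let $\Lambda$ be a functional that is nonnegative on the burst vectors and on all link vectors. It suffices to show that our choices force $\Lambda=0$.

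Suppose $\alpha$ is odd. There is a single $\sigma$, which we drop from the coordinates of $\Lambda$. Take $q=2$ and $m_{i\sigma}=-\kappa$ for a large $\kappa$. As $\theta$ tends to $1/\kappa$ from either side, the direction of $(y_{i\sigma},y_{0\sigma})$ tends to that of $\pm(1,-\kappa^{\alpha-1})$, and both signs occur. Hence $\Lambda_i=\kappa^{\alpha-1}\Lambda_0$. The value of $\Lambda$ on a link vector is then
$$\Lambda_0\,\kappa^{\alpha-1}\Big(\frac{v^\alpha}{(1-\theta\kappa)^{\alpha-1}}-\Big(\frac{u_i}{m_i}\Big)^\alpha-\frac{\theta u_i^\alpha}{\kappa^{\alpha-1}}\Big).$$
The last factor tends to $+\infty$ as $\theta\to1/\kappa$. It is negative at $\theta=1$ if $\kappa$ is large. So $\Lambda_0=0$, and $\Lambda=0$.

Suppose $\alpha$ is even. Choose positive vectors $\kappa_1,\dots,\kappa_q\in\mathbb R^{\Sigma_{\mathbb R}}$, each with pairwise distinct coordinates, whose convex hull has the all-ones vector $\mathbf 1$ in its interior. Together with $-\mathbf 1$ they positively span $\mathbb R^{\Sigma_{\mathbb R}}$. Put $m_{i\sigma}=-\kappa_{i\sigma}^{1/(\alpha-1)}$.

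As $\theta\to-1/m_{i\sigma}$, we have $y_{i\sigma}\to+\infty$ and $y_{0\sigma}/y_{i\sigma}\to\kappa_{i\sigma}$, while the other coordinates stay bounded. From these limits and from the burst vectors,
$$\Lambda_{i\sigma}+\kappa_{i\sigma}\Lambda_{0\sigma}\ge0\quad(i\ge1),\qquad \sum_\sigma\Lambda_{i\sigma}\eta_\sigma\le0\quad(i\ge0).$$
Since all $\eta_\sigma>0$, the vector $(\Lambda_{0\sigma}\eta_\sigma)_\sigma$ has nonnegative inner product with every $\kappa_i$ and with $-\mathbf 1$. So it is zero. The first inequality now gives $\Lambda_{i\sigma}\ge0$, and the second gives $\Lambda_{i\sigma}=0$. □

**Lemma 8.** *One can also choose complex numbers $m_{i\sigma}$ for $\sigma\in\Sigma_{\mathbb C}$, and finitely many further links, so that the link and burst vectors positively span $W^{q+1}$.*

*Proof.* Choose distinct numbers $\theta_\sigma>0$ for $\sigma\in\Sigma_{\mathbb C}$. They should differ from the values of $\theta$ used in Lemma 7 and from the poles of (5) for the real embeddings. Write $\iota=\sqrt{-1}$, and let the sign $\pm$ be $+$ for even $i$ and $-$ for odd $i$. For small $\varepsilon>0$, put
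$$m_{i\sigma}=(-1\pm\iota\varepsilon)/\theta_\sigma .$$
For each leaf $i$, each $\sigma\in\Sigma_{\mathbb C}$ and each real $t$, consider the link with $\theta=\theta_\sigma(1-\varepsilon t)$. It has $1+\theta m_{i\sigma}=\varepsilon(t\pm\iota)+O(\varepsilon^2)$.

For each $\sigma\in\Sigma_{\mathbb C}$, make the invertible change of coordinates
$$y'_{i\sigma}=\varepsilon^\alpha y_{i\sigma}\quad(i\ge1),\qquad y'_{0\sigma}=\varepsilon^{\alpha-1}\Big(y_{0\sigma}+\sum_{i\ge1}m_{i\sigma}^{\alpha-1}y_{i\sigma}\Big).$$
Now let $\varepsilon\to0$. The vectors from Lemma 7 keep their real coordinates, and their complex coordinates tend to zero. For the new link $(i,\sigma,t)$, the real coordinates converge, and (5) gives
$$y'_{i\sigma}\to v^\alpha(t\pm\iota)^{-\alpha},\qquad y'_{0\sigma}\to v^\alpha(-\theta_\sigma)^{1-\alpha}(t\pm\iota)^{1-\alpha},$$
where $v=u_i(\theta_\sigma+1/m_i)$. Its other complex coordinates tend to zero.

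We claim that the limit vectors positively span. Let $\Lambda$ be nonnegative on them. By Lemma 7, $\Lambda$ vanishes on the real coordinates. On the coordinates of one $\sigma\in\Sigma_{\mathbb C}$, write $\Lambda=\mathrm{Re}\sum_{i\ge0}c_iy'_{i\sigma}$, and put $c=c_0(-\theta_\sigma)^{1-\alpha}$. For every leaf $i$,
$$\varphi_i(t)=\mathrm{Re}\big(c_i(t\pm\iota)^{-\alpha}+c\,(t\pm\iota)^{1-\alpha}\big)\ge0\qquad\text{for all real }t .$$

As $T\to\infty$, the integral of $\varphi_i$ over $[-T,T]$ tends to $0$ if $\alpha\ge3$, and to $\pm\pi\,\mathrm{Im}\,c$ if $\alpha=2$. Both signs occur because $q\ge2$, so the limit is $0$ in either case. Hence $\varphi_i$ vanishes identically. Uniqueness of partial fractions gives $c_i=c=0$, which proves the claim.

Finitely many limit vectors therefore positively span. For small enough $\varepsilon$, so do the corresponding link and burst vectors. □

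**Theorem 4.** *Let $\alpha\ge2$ be an integer. If $\alpha$ is odd, the optimal recharge rates are exactly the positive algebraic numbers. If $\alpha$ is even, they are exactly the positive algebraic numbers with no smaller real conjugate.*

*Proof.* Lemma 6 gives one direction. For the other, let $\xi$ be eligible and take the links from Lemmas 7 and 8. Add an arbitrary link to any leaf that has none.

By density, choose elements $m_i\in F$ that, together with their images, are close to the values chosen above. Replace each $\theta$ and $v$ by a nearby rational. If these changes are small, the vectors still positively span. The multipliers also remain decreasing and above $1$, and the hub speeds remain ordered by leaf and below $\xi^{1/\alpha}$.

The link and burst vectors satisfy a linear relation with positive coefficients. They now come from $(F/\mathbb Q)^{q+1}$, so rational relations are dense among their real relations. We may thus take the coefficients to be positive rationals. Use them as the weights $\omega$ of the links and the lengths $f_i$ of the bursts.

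The relation says that, in each phase $i$, the number
$$c_i=\xi\cdot(\text{length of the phase})-(\text{energy used in its slots})$$
is rational. The power in the slots is below $\xi$, so $c_i/f_i>\xi$. Choose two rational densities whose $\alpha$-th powers exceed $\xi$ and lie on either side of $c_i/f_i$. Divide the burst between them so that it uses energy exactly $c_i$. The two lengths are positive rationals.

All data of this star are rational, its plan is admissible at rate $\xi$, and every deficit is zero. Lemma 1 gives $R^*=\xi$. □

For example, $\sqrt2$ is an optimal rate for $\alpha=3$ but not for $\alpha=2$, while $2-\sqrt2$ is an optimal rate for both.
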